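# A Short Proof of the Clarke–Barron Expansion for Bayes Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clarke and Barron determined, to within $o(1)$, the Kullback–Leibler number between the distribution of an independent sample from a smooth parametric family and a Bayes mixture. They also found a chi-square limit for the log density ratio. We derive both results from a quadratic bound on the log likelihood which holds for almost every sample, so that no exceptional events have to be handled.

The hypotheses are theirs, with two moment conditions removed. We make explicit two conventions on which their proof relies: the two forms of the Fisher information agree, and the parameter space is closed (or the densities vanish as the parameter leaves its compact subsets). Examples show that neither convention can simply be dropped.

## 1. Introduction

Let $X_1,\dots,X_n$ be drawn independently from a member $P_{\theta_o}$ of a family indexed by a $d$-dimensional parameter, and let $M_n=\int P_\theta^n\,w(\theta)\,d\theta$ be the mixture under a prior density $w$. The cost of using $M_n$ in place of $P^n_{\theta_o}$ for coding or prediction is the Kullback–Leibler number $D(P_{\theta_o}^n\|M_n)$. Under regularity conditions recalled in section 3, Theorem 4.1 of Clarke and Barron [2] states that

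$$D(P^n_{\theta_o}\|M_n)=\frac d2\log\frac{n}{2\pi e}+\frac12\log\det I(\theta_o)-\log w(\theta_o)+o(1),\tag{1}$$

where $I(\theta_o)$ is the Fisher information, and that

$$\log\frac{m_n(X^n)}{p(X^n\mid\theta_o)}+D(P^n_{\theta_o}\|M_n)\to\frac12(\chi_d^2-d)\quad\text{in distribution.}\tag{2}$$

Laplace's method suggests these formulas at once. The difficulty is in taking the expectation, because the usual quadratic approximation of the log likelihood is valid only for well-behaved samples.

The proof in [2] expands about the maximum likelihood estimate. It shows that this estimate and the empirical information misbehave with probability $O(1/n)$, proves a version of Wilks' theorem in expectation, and bounds the contribution of the bad samples from both sides. The journal version [3] contains the simplest complete proof known to us. It works with the score instead of the maximum likelihood estimate, and treats distant parameters by hypothesis tests. It still confines Laplace's method to good events, and must then control the probabilities of their complements and the log density ratio on them. There is also a short argument by Jensen's inequality, see [3] and Lattimore and Hutter [4], but it gives only an upper bound, which exceeds (1) by $d/2$.

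Here we show that the bad samples need no separate treatment. Write $\theta=\theta_o+h/\sqrt n$. The fluctuation of the empirical information changes the log likelihood by at most $|h|^2V_n/\sqrt n$, where $V_n$ has bounded second moment. On the ball $|\theta-\theta_o|\le\delta$,

$$\frac{|h|^2V_n}{\sqrt n}\le\delta|h|V_n\le\delta|h|^2+\delta V_n^2.\tag{3}$$

The first term on the right is a small nonrandom change of curvature. The second does not depend on $h$, so it factors out of the mixture integral, and its expectation is small. Thus the integrand lies between two Gaussian functions however large $V_n$ may be. We integrate these, take logarithms, and take the expectation. No estimator, rate of consistency or inverse of a random matrix is needed.

We claim only the proof as new. The $L_1$ form of the expansion and the trace formula in Theorem 3.1 go back to [3], and the ingredients have precedents. Spokoiny [6] brackets the log likelihood between quadratics with an additive random error, using exponential moments and empirical process theory. Watanabe [9] absorbs a fluctuation term by an inequality like (3) in his study of analytic models. For distant parameters we combine Wald's covering argument [7], Schwartz's use of tests [5], and the subadditivity of square roots as used by Barron and Cover [1] and Walker [8].

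Section 2 fixes notation and section 3 states the theorem. Two approximations are stated in section 4 and combined in section 5. Appendices A and B prove them, and appendix C verifies the moments of the score. Appendix D, which is not part of the proof, contains the two examples. For the applications we refer to [2].

## 2. Notation

Let $P_\theta$, $\theta\in\Omega\subset\mathbf R^d$, be distinct probability measures with densities $p(x\mid\theta)$ relative to a sigma-finite measure. Let $w$ be a probability density on $\Omega$. Expectation under $P_{\theta_o}$ is written $E$, logarithms are natural, and $|\cdot|$ and $\|\cdot\|$ are the Euclidean norms of vectors and matrices. Put

$$L_n(\theta)=\prod_{i=1}^n\frac{p(X_i\mid\theta)}{p(X_i\mid\theta_o)},\qquad R_n=\frac{m_n(X^n)}{p(X^n\mid\theta_o)}=\int_\Omega L_n(\theta)w(\theta)\,d\theta,$$

so that $D(P^n_{\theta_o}\|M_n)=-E\log R_n$. For the derivatives in $\theta$ we write

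$$s(x)=\nabla\log p(x\mid\theta_o),\qquad Q(x,\theta)=-\nabla^2\log p(x\mid\theta),\qquad S_n=\frac1{\sqrt n}\sum_{i=1}^n s(X_i).$$

The two forms of the Fisher information are

$$I=E\,s(X)s(X)^T,\qquad J=E\,Q(X,\theta_o).$$

The identity matrix is denoted $\mathrm{Id}$.

## 3. Statement of Conditions and of the Main Result

We keep the numbering of [2]. Assumptions 2 and 3 there require second moments for suprema of log likelihood ratios. They are not needed here.

**Assumption 1:** There are compact sets $K_1\subset K_2\subset\cdots\subset\Omega$ such that, for each $x$, $\sup_{\theta\in\Omega\setminus K_r}p(x\mid\theta)\to0$ as $r\to\infty$. An empty supremum is zero.

**Assumption 4:** For each $x$, $p(x\mid\theta)$ is continuous on $\Omega$ and twice continuously differentiable on a fixed ball $|\theta-\theta_o|<\xi$ contained in $\Omega$.

**Assumption 5:** The prior density is continuous and positive at $\theta_o$.

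**Assumption 6:** The matrix $J$ is positive definite.

**Assumption 7:** The variable $H=\sup_{|\theta-\theta_o|<\xi}\|Q(X,\theta)\|$ is almost surely defined, and $EH^2<\infty$.

Continuity in $\theta$ makes $p$ jointly measurable and lets us take suprema over countable dense sets. Lemma C.1 shows that $Es(X)=0$ and that $I$ is finite.

**Theorem 3.1:** *Under assumptions 1, 4, 5, 6 and 7,*

$$E\left|\log R_n+\frac d2\log\frac n{2\pi}+\frac12\log\det J-\log w(\theta_o)-\frac12S_n^TJ^{-1}S_n\right|\to0.\tag{4}$$

*Consequently,*

$$D(P^n_{\theta_o}\|M_n)=\frac d2\log\frac n{2\pi}+\frac12\log\det J-\log w(\theta_o)-\frac12\operatorname{tr}(J^{-1}I)+o(1).\tag{5}$$

*When $I$ and $J$ have a common value $I(\theta_o)$, both (1) and (2) hold.*

Proof: See section 5.

Remark: This contains Theorem 4.1 of [2], read with the two conventions used in its proof.

First, [2] uses the single symbol $I(\theta_o)$ for both $I$ and $J$; see appendix B there. This restricts nothing, since under the stated assumptions (2) is false whenever $I\ne J$.

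Second, assumption 1 of [2] says that $p(x\mid\theta)\to0$ as $|\theta|\to\infty$, and lemma C.1 there takes the part of $\Omega$ in a closed annulus about $\theta_o$ to be compact. This amounts to taking $\Omega$ closed, and our assumption 1 then holds with $K_r=\{\theta\in\Omega:|\theta|\le r\}$. An open $\Omega$ is covered if the densities also vanish toward its boundary, or if the family extends continuously to distinct probability densities on the closure. For an arbitrary open $\Omega$, (1) can fail. Both negative statements are proved in appendix D.

## 4. Two Approximations

Substitute $\theta=\theta_o+J^{-1/2}\theta'$. This preserves the assumptions and $R_n$, multiplies the prior density by $(\det J)^{-1/2}$, and replaces $S_n$ by $J^{-1/2}S_n$. The left side of (4) is therefore unchanged. In this section, in section 5 and in appendices A–C we may thus take

$$\theta_o=0,\qquad J=\mathrm{Id}.$$

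The first proposition approximates the integrand of $R_n$ near the true value.

**Proposition 4.1:** *Let assumptions 4 through 7 hold. For every $\varepsilon>0$ there are $\delta\in(0,\xi)$ and random variables $U_n\ge0$, with $EU_n\le\varepsilon$, such that almost surely, for all $n$ and all $|h|\le\delta\sqrt n$,*

$$\left|\log\frac{L_n(h/\sqrt n)\,w(h/\sqrt n)}{w(0)}-h\cdot S_n+\frac{|h|^2}2\right|\le\frac{\varepsilon|h|^2}2+U_n.\tag{6}$$

Proof: See appendix A.

The second shows that the rest of the integral is negligible.

**Proposition 4.2:** *Let assumptions 1 and 4 hold. For every $\delta>0$ there are constants $k<\infty$ and $q<1$ such that*

$$F_n=\int_{\theta\in\Omega,\ |\theta|>\delta}L_n(\theta)w(\theta)\,d\theta$$

*satisfies $E\sqrt{F_n}\le kq^n$ for all $n$.*

Proof: See appendix B.

## 5. Proof of the Main Theorem

Statement (4) says that $E|\log(R_n/G_n)|\to0$, where

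$$G_n=w(0)\,(2\pi/n)^{d/2}\,e^{|S_n|^2/2}.$$

Fix $\varepsilon\in(0,1/2)$, take $\delta$ and $U_n$ from proposition 4.1, and put

$$Y_n=U_n+\varepsilon(d+|S_n|^2).$$

Since $E|S_n|^2=\operatorname{tr}I$, we have $EY_n\le\varepsilon(1+d+\operatorname{tr}I)$.

*Upper bound.* Apply (6) and extend the Gaussian integral to all of $\mathbf R^d$:

$$\begin{aligned}R_n-F_n&\le w(0)\,n^{-d/2}e^{U_n}\int e^{h\cdot S_n-(1-\varepsilon)|h|^2/2}\,dh\\&=G_n\,e^{U_n}(1-\varepsilon)^{-d/2}\exp\frac{\varepsilon|S_n|^2}{2(1-\varepsilon)}\ \le\ G_ne^{Y_n}.\end{aligned}$$

Because $Y_n\ge0$ and $\log(1+x)\le2\log(1+\sqrt x)\le2\sqrt x$, it follows that

$$\log(R_n/G_n)\le Y_n+2\sqrt{F_n/G_n}.\tag{7}$$

*Lower bound.* Let $\rho=\delta\sqrt n/2$ and $T_n=S_n1\{|S_n|\le\rho\}$. Restrict the integral for $R_n$ to the points $h=T_n+u$ with $|u|\le\rho$, where (6) applies. Since $T_n\cdot S_n=|T_n|^2$,

$$h\cdot S_n-\frac{1+\varepsilon}2|h|^2=\frac{1-\varepsilon}2|T_n|^2-\frac{1+\varepsilon}2|u|^2+u\cdot v,$$

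with $v=S_n-(1+\varepsilon)T_n$. Use $e^{u\cdot v}\ge1+u\cdot v$. The odd term integrates to zero, so

$$R_n\ge w(0)\,n^{-d/2}e^{-U_n+(1-\varepsilon)|T_n|^2/2}\int_{|u|\le\rho}e^{-(1+\varepsilon)|u|^2/2}\,du.$$

The last integral is nonrandom and tends to $(2\pi/(1+\varepsilon))^{d/2}$. For all large $n$ it therefore exceeds $(2\pi)^{d/2}e^{-\varepsilon d}$, and then

$$\log(R_n/G_n)\ge-Y_n-\tfrac12\left(|S_n|^2-|T_n|^2\right).\tag{8}$$

*Expectations.* By (7) and (8), for all large $n$,

$$E|\log(R_n/G_n)|\le\varepsilon(1+d+\operatorname{tr}I)+2E\sqrt{F_n/G_n}+\tfrac12\left(\operatorname{tr}I-E|T_n|^2\right).$$

Since $G_n\ge w(0)(2\pi/n)^{d/2}$, proposition 4.2 shows that the second term is $O(n^{d/4}q^n)$. By the central limit theorem $S_n$, and hence $T_n$, converges in distribution to $N(0,I)$. Fatou's lemma then gives $\liminf E|T_n|^2\ge\operatorname{tr}I$, so the third term also tends to zero. As $\varepsilon$ is arbitrary, (4) is proved.

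Taking the expectation inside the absolute value in (4) gives (5). Together, (4) and (5) show that

$$\log R_n+D(P^n_{\theta_o}\|M_n)-\tfrac12\left(|S_n|^2-\operatorname{tr}I\right)\to0\quad\text{in }L_1.$$

If $I=J$, then in the present coordinates $\operatorname{tr}I=d$ and $|S_n|^2\to\chi^2_d$ in distribution. This gives (1) and (2). □

## Appendix A

**Proof of Proposition 4.1:** For $\delta<\xi$ let

$$\omega(x)=\sup_{|\theta|\le\delta}\|Q(x,\theta)-Q(x,0)\|.$$

Then $\omega(X)\le2H$, so $E\omega\to0$ as $\delta\to0$ by dominated convergence. Define

$$V_n=\Big\|\frac1{\sqrt n}\sum_{i=1}^n\big(Q(X_i,0)-\mathrm{Id}\big)\Big\|+\Big|\frac1{\sqrt n}\sum_{i=1}^n\big(\omega(X_i)-E\omega\big)\Big|.$$

In each sum the terms are independent and centered. The two parts of $V_n$ therefore have second moments at most $EH^2$ and $4EH^2$, and $EV_n^2\le9EH^2$ for every $n$ and $\delta$. By the triangle inequality, for all $|\theta|\le\delta$,

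$$\Big\|\frac1n\sum_{i=1}^nQ(X_i,\theta)-\mathrm{Id}\Big\|\le E\omega+\frac{V_n}{\sqrt n}.$$

Taylor's theorem for $\log L_n$ at $0$, followed by (3), now gives for $|h|\le\delta\sqrt n$

$$\Big|\log L_n(h/\sqrt n)-h\cdot S_n+\frac{|h|^2}2\Big|\le\frac{|h|^2}2\Big(E\omega+\frac{V_n}{\sqrt n}\Big)\le(E\omega+\delta)\frac{|h|^2}2+\delta V_n^2.$$

Put

$$U_n=\delta V_n^2+\sup_{|\theta|\le\delta}\Big|\log\frac{w(\theta)}{w(0)}\Big|.$$

For small enough $\delta$ we have $E\omega+\delta\le\varepsilon$ and $\sup_nEU_n\le\varepsilon$, which proves (6). □

## Appendix B

**Proof of Proposition 4.2:** Call $B\subset\Omega$ *separated* if it has the form $\{\theta:P_\theta(A)\ge b\}$, where $A$ is an event for a single observation and $P_0(A)<b\le1$. We first cover $\{\theta\in\Omega:|\theta|\ge\delta\}$ by finitely many separated sets.

By assumption 1, there is an $r$ for which

$$A=\Big\{x:\sup_{\theta\in\Omega\setminus K_r}p(x\mid\theta)\ge\tfrac12p(x\mid0)\Big\}$$

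has $P_0(A)<1/2$. If $\theta\notin K_r$, then $p(x\mid\theta)\le p(x\mid0)/2$ off $A$, so $P_\theta(A)\ge1/2$. Thus $\Omega\setminus K_r$ lies in one separated set.

For each $\theta'\ne0$ we have $P_{\theta'}\ne P_0$, so there are $A$ and $b$ with $P_0(A)<b<P_{\theta'}(A)$. By Fatou's lemma $\theta\mapsto P_\theta(A)$ is lower semicontinuous. The corresponding separated set is therefore a neighborhood of $\theta'$ in $\Omega$. Finitely many such neighborhoods cover the compact set $K_r\cap\{|\theta|\ge\delta\}$.

Since the square root is subadditive, it suffices to bound $E\sqrt{F_B}$, where $F_B=\int_BL_nw\,d\theta$ and $B$ is separated. Let $a=P_0(A)$, and let $N$ count the observations which fall in $A$. For $t>0$ and $\theta\in B$, a change of measure gives

$$E\big[(1+t)^{-N}L_n(\theta)\big]\le\int(1+t)^{-N}dP_\theta^n\le\Big(1-\frac{tb}{1+t}\Big)^n.$$

Integrate against the prior and apply the Cauchy–Schwarz inequality:

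$$\big(E\sqrt{F_B}\big)^2\le E(1+t)^N\;E\big[(1+t)^{-N}F_B\big]\le\Big[(1+ta)\Big(1-\frac{tb}{1+t}\Big)\Big]^n.$$

The last bracket is $1-(b-a)t+O(t^2)$, which is less than one for small $t$. □

## Appendix C

The following facts are often taken as part of the definition of Fisher information. We check that they require no further hypothesis.

**Lemma C.1:** *Under assumptions 4 and 7, $Es(X)=0$ and $E|s(X)|^2<\infty$.*

Proof: For $|\theta|<\xi$ let $\ell_\theta=\log L_1(\theta)$. Then $Ee^{\ell_\theta}\le1$ and $|\ell_\theta-\theta\cdot s|\le H|\theta|^2/2$. Hence

$$\theta\cdot s\le e^{\ell_\theta}-1+H|\theta|^2/2.$$

Applying this to $\theta$ and $-\theta$ shows that $s$ is integrable and that $|\theta\cdot Es|\le|\theta|^2EH/2$. Letting $\theta\to0$ along each direction gives $Es=0$. It follows that

$$E\big(e^{\ell_\theta}-1-\ell_\theta\big)\le-E\ell_\theta\le|\theta|^2EH/2.$$

Set $\theta=tu$ with $|u|=1$, and divide by $t^2$. The integrand on the left is nonnegative and tends to $(u\cdot s)^2/2$ as $t\to0$. By Fatou's lemma, $E(u\cdot s)^2\le EH$. □

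## Appendix D

Here we justify the remark in section 3. In both examples $d=1$ and $\theta_o=0$, and all seven assumptions of [2] hold as literally stated. For assumptions 2 and 3, note that each supremum of log likelihood ratios lies between an affine and a quadratic function of a Gaussian vector.

*The two forms of the information.* Let $\Omega=\mathbf R$, with a standard normal prior. Let $X=(X',X'')$ have independent coordinates, where $X'\sim N(\theta,1)$ and $X''\in\{0,1\}$ equals $0$ with probability $e^{-\theta^2}$. Under $P_0$ the log likelihood ratio is almost surely $\theta X'-3\theta^2/2$. Thus $I=1$ and $J=3$, so the assumptions do not imply $I=J$.

In general, (4) and (5) show that the left side of (2) converges in distribution to $\frac12\sum_j\lambda_j(Z_j^2-1)$. Here the $\lambda_j$ are the eigenvalues of $J^{-1}I$, and the $Z_j$ are independent standard normal variables. If (2) holds, comparison of cumulants gives $\sum_j\lambda_j^m=d$ for $m=2,3,4$. Then $\sum_j\lambda_j^2(\lambda_j-1)^2=0$ and $\sum_j\lambda_j^2=d$, so every $\lambda_j$ equals one and $I=J$.

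*An open parameter space.* Let $\Omega=(-\infty,1)\cup(2,3)$, and let $P_\theta$ be $N(\mu(\theta),\mathrm{Id})$ on $\mathbf R^2$, where

$$\mu(\theta)=(\theta,0)\ \text{ for }\theta<1,\qquad\mu(\theta)=\big(0,(\theta-2)^8\big)\ \text{ for }2<\theta<3.$$

These distributions are distinct, and $I=J=1$. Take $w$ continuous on $\mathbf R$, zero off $\Omega$, positive at $0$, and equal to $c(\theta-2)$ on $(2,5/2)$ for some $c>0$. For large $n$ the interval $(2,2+n^{-1/16})$ has prior mass $cn^{-1/8}/2$, and $nD(P_0\|P_\theta)\le1/2$ on it. Restricting the mixture to this interval and applying Jensen's inequality gives

$$D(P_0^n\|M_n)\le\tfrac18\log n+O(1),$$

which is incompatible with (1).

## References

[1] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[2] B. S. Clarke and A. R. Barron, "Information theoretic asymptotics of Bayes methods," manuscript, University of Illinois at Urbana-Champaign (submitted version of [3]).

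[3] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inform. Theory*, vol. 36, pp. 453–471, 1990.

[4] T. Lattimore and M. Hutter, "Asymptotics of continuous Bayes for non-i.i.d. sources," arXiv:1411.2918, 2014.

[5] L. Schwartz, "On Bayes procedures," *Z. Wahrsch. Verw. Gebiete*, vol. 4, pp. 10–26, 1965.

[6] V. Spokoiny, "Parametric estimation. Finite sample theory," *Ann. Statist.*, vol. 40, pp. 2877–2909, 2012.

[7] A. Wald, "Note on the consistency of the maximum likelihood estimate," *Ann. Math. Statist.*, vol. 20, pp. 595–601, 1949.

[8] S. G. Walker, "New approaches to Bayesian consistency," *Ann. Statist.*, vol. 32, pp. 2028–2043, 2004.

[9] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory.* Cambridge: Cambridge University Press, 2009.
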